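\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\XK}{\mathcal{X}_{\mathcal{K}}}
\newcommand{\jv}{\langle v\rangle}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\tf}{\tilde f}

\begin{document}

\title[Knudsen-uniform stability of weighted PINN losses]{Knudsen-uniform stability of weighted $L^2$ losses for solving the BGK model via physics-informed neural networks}
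\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ko, Son, Cho and Lee proved that a velocity-weighted $L^2$ loss controls the error of a physics-informed neural network for the BGK model. Their argument gives a constant of order $\exp(C/\mathrm{Kn})$ and needs pointwise bounds on the macroscopic moments of the network. We show that their estimate holds with a constant independent of the Knudsen number whenever the moments of either the exact or the approximate solution obey a uniform Lipschitz bound. For smooth data and small Knudsen number, this is the case as long as the corresponding Euler flow is smooth. A modified boundary term makes the squared error linear in the loss. We then remove the moment bounds on the network: for bounded nonnegative approximations, an estimate in weighted $L^1$ holds with a constant that grows more slowly than any power of $1/\mathrm{Kn}$. The only condition on the weight in this second result is also necessary.
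\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The Bhatnagar--Gross--Krook (BGK) model~\cite{BGK} describes a gas by free transport and relaxation to a local Maxwellian. The relaxation time is the Knudsen number $\eps=\mathrm{Kn}$. It is of order one in a rarefied gas and tends to zero in the continuum limit, where the compressible Euler equations take over. Since applications cover this whole range, one wants error bounds that do not deteriorate as $\eps\to0$.

Physics-informed neural networks (PINNs)~\cite{Raissi} approximate a solution by minimizing norms of its residuals, and they have been applied to the BGK model in~\cite{Lou,JMW,Oh}. Whether a small loss implies a small error depends on the equation and on the norms~\cite{Wang}. Ko, Son, Cho and Lee~\cite{KSCL} showed that the unweighted $L^2$ loss fails for the BGK model. For suitable velocity weights $w$, their main theorem bounds the distance between the exact solution $f$ and an approximation $\tf$ by the weighted initial, PDE and boundary losses:
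\begin{equation}\label{eq:KSCL}
\sup_{t\le\cT}\|w(f-\tf)(t)\|_{L^2_{x,v}}^2\le C_*\big(\cL_{ini}+\cL_{pde}+\cL_{bc}^{1/2}\big).
\end{equation}
This theorem concerns a fixed Knudsen number. Its proof treats the collision term as a Lipschitz perturbation, and tracking $\eps$ through it gives $C_*$ of order $e^{C\cT/\eps}$. It also assumes pointwise bounds on the density, velocity and temperature of $\tf$, which a small $L^2$ loss does not provide. This leaves the following question:
\begin{center}
\textbf{Does the weighted loss remain reliable in the fluid regime,\\ and without moment bounds on the network?}
\end{center}

We answer it for flows with Lipschitz macroscopic fields. Theorem~\ref{thm:main} replaces $e^{C\cT/\eps}$ by $e^{C\Gamma}$, where $\Gamma$ is at most the time integral of the Lipschitz constant of the moments of either $f$ or $\tf$. Theorem~\ref{thm:free} allows $\tf$ to have vacuum regions and arbitrary density, velocity and temperature. Section~\ref{sec:examples} shows what any such estimate must assume, and Section~\ref{sec:stability} contains the theorems and their proofs.

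Apart from~\cite{KSCL}, the closest PINN estimates concern the Boltzmann equation near a global Maxwellian at fixed Knudsen number~\cite{Abdo} and asymptotic-preserving networks for linear or linearized equations~\cite{Abdo,WanLiu}. Our proofs use the relative entropy method~\cite{Dafermos}, which was applied to isentropic BGK models in~\cite{BV}. For the present model, Alves~\cite{Alves} compared an exact solution with an Euler Maxwellian. Assuming bounds on the velocity, the temperature, its inverse and a sixth moment, he obtained $H'\le C(H+\eps)$ for the relative entropy $H$. A residual estimate cannot contain such an additive term, because it must vanish with the loss. Moreover, the residual decays only polynomially in $v$, and $\tf$ may change sign. We therefore apply the entropy to two auxiliary positive functions whose difference is the part of the error produced by the Maxwellians. Separating a damped transport part from a Gaussian part is in the spirit of~\cite{Caflisch,GMM,BMM}. In Theorem~\ref{thm:free} we also weight the entropy by the temperature, as is done for fluids in~\cite{Dafermos,FN}.

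Our contributions are the following.
\begin{itemize}
\item We prove~\eqref{eq:KSCL} for $\cL_{bc}\le1$, with the same weights and the same class of approximations, and with a constant that depends on $\eps$ only through $\Gamma$. With a modified boundary loss, the square root disappears. For smooth data, $\Gamma$ stays bounded as $\eps\to0$ on every interval on which the Euler flow is smooth (Theorem~\ref{thm:main} and Corollary~\ref{cor:uniform}).
\item We remove the moment bounds on $\tf\ge0$ and the growth restriction on $w$. The error is then measured in weighted $L^1$. The constant is $\exp\big(C\sqrt{\log(\kappa/\eps)}\big)$ with $\kappa=3+\|\tf\|_{L^\infty}$, and at fixed $\eps$ no bound on $\tf$ is needed at all (Theorem~\ref{thm:free}).
\item We show that the remaining condition on $w$ is necessary, that moment bounds alone give no uniform estimate, and that a linear estimate needs a boundary penalty that grows as $\eps\to0$ (Propositions~\ref{prop:weight}--\ref{prop:layer}).
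\end{itemize}

\section{Preliminaries}

\subsection{The BGK Model}
Let $0<\eps\le1$ and $D=\partial_t+v\cdot\nabla_x$. We consider
\begin{equation}\label{eq:bgk}
Df=\frac1\eps\big(\cM[f]-f\big)\quad\text{in }(0,\cT)\times[0,1]^3\times\R^3,\qquad f|_{t=0}=f_0,
\end{equation}
with periodic boundary conditions. Functions on $[0,1]^3$ are extended periodically and regarded as functions on $\mathbb T^3$. The moments of a function $g$ are
\[
U_g=\int_{\R^3}(1,v,|v|^2)\,g\,dv=\big(\rho,\ \rho u,\ \rho|u|^2+3\rho T\big).
\]
Let $\mathcal O\subset\R^5$ be the open set on which $\rho,T>0$. For $U\in\mathcal O$ we write
\[
\cM(U)=\cM_{(\rho,u,T)}=\rho\,(2\pi T)^{-3/2}e^{-|v-u|^2/(2T)},
\]
and we set $\cM(0)=0$ and $\cM[g]=\cM(U_g)$.

A \emph{box} is a compact set $\cK\subset\mathcal O$ of the form $\{\rho_-\le\rho\le\rho_+,\ |u|\le u_+,\ T_-\le T\le T_+\}$. Fix $0<c<1/(2T_+)$ and put $\mu=e^{-c|v|^2}$ and $\jv=(1+|v|^2)^{1/2}$. The map $U\mapsto(\rho,u,T)$ is Lipschitz on $\cK$. Hence the explicit formula and the mean value theorem in $(\rho,u,T)$ give, for $U,U'\in\cK$,
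\begin{equation}\label{eq:maxw}
\begin{aligned}
\cM(U)&\le C\mu, & |\cM(U)-\cM(U')|&\le C\mu\,|U-U'|,\\
|\log\cM(U)|&\le C\jv^2,\quad & |\log\cM(U)-\log\cM(U')|&\le C\jv^2|U-U'|.
\end{aligned}
\end{equation}

\subsection{Residuals and Weighted PINN Losses}

\begin{definition}[Ansatz spaces]
A function $g$ is \emph{admissible} if $\jv^2g\in L^1_{t,x,v}$, if $g(\cdot,\cdot,v)\in H^1((0,\cT)\times(0,1)^3)$ for a.e.\ $v$, and if $U_g\in\mathcal O\cup\{0\}$ a.e. The set of admissible $g$ with $U_g\in\cK$ a.e.\ is denoted by $\XK$.
\end{definition}

The ansatz space of~\cite{KSCL} is contained in $\XK$. It requires in addition $C^1$ regularity in $(t,x)$, nonnegativity, and a bound $\sup_{t,x}\|g\|_{L^2_v}\le C_\infty$. The residuals of an admissible $\tf$ are
\[
\Res_{pde}=D\tf-\frac1\eps\big(\cM[\tf]-\tf\big),\qquad \Res_{ini}=\tf|_{t=0}-f_0,\qquad b_i=\tf|_{x_i=1}-\tf|_{x_i=0}.
\]
An \emph{exact solution} is an admissible function whose residuals vanish.

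For a measurable weight $w:\R^3\to[1,\infty)$, the two conditions used in~\cite{KSCL} are
\begin{equation}\label{eq:W1}
\int_{\R^3}\jv^4w^{-2}\,dv<\infty
\end{equation}
and, for some $c$ as above,
\begin{equation}\label{eq:W2}
\int_{\R^3}w^2\mu^2\,dv<\infty .
\end{equation}
Both hold for the \emph{polynomial weights} $1+\alpha|v|^\beta$ with $\alpha>0$ and $\beta>7/2$. We write $\|g\|_w=\|wg\|_{L^2_{x,v}}$ and $\|g\|_{L^1_2}=\|\jv^2g\|_{L^1_{x,v}}$. Under~\eqref{eq:W1},
\begin{equation}\label{eq:mom}
|U_g|\le\int\jv^2|g|\,dv\le C\|wg\|_{L^2_v}.
\end{equation}
The losses in~\eqref{eq:KSCL} are
\[
\cL_{ini}=\|\Res_{ini}\|_w^2,\qquad \cL_{pde}=\int_0^\cT\|\Res_{pde}\|_w^2\,dt,\qquad \cL_{bc}=\sum_{i=1}^3\|v_iw^2b_i\|^2_{L^2_{t,\hat x_i,v}},
\]
where $\hat x_i$ is $x$ with its $i$-th coordinate omitted. We also use
\[
\cR=\|\Res_{ini}\|_w+\int_0^\cT\|\Res_{pde}\|_w\,dt,\qquad
\cB=\sum_{i=1}^3\big\|(|v_i|+\eps v_i^2)^{1/2}\,w\,b_i\big\|^2_{L^2_{t,\hat x_i,v}},
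\]
and the modified loss
\begin{equation}\label{eq:loss}
\cL^\eps_w=\cL_{ini}+\cL_{pde}+\eps^{-1}\cB .
\end{equation}
For a network that is periodic by construction, $\cB=\cL_{bc}=0$, and $\cL_w^\eps$ is the loss of~\cite{KSCL} with unit penalty parameters.

\section{Limitations of Weighted $L^2$ PINN Losses}\label{sec:examples}

The three examples below explain the form of our estimates. They are not used in Section~\ref{sec:stability}. We write $\cM_*=\cM_{(1,0,1)}$.

\subsection{Example 1: A Weight That Is Too Weak}
We adapt the first counterexample of~\cite{KSCL}, which treats $w=1$, to every weight that violates~\eqref{eq:W1}.

\begin{proposition}\label{prop:weight}
Fix $\eps$, let $f=\cM_*$, and suppose that~\eqref{eq:W1} fails. Then there are a box $\cK$ and nonnegative $\tf_n\in\XK$ such that $\cL^\eps_w(\tf_n)\to0$, while $\tf_n(\cT)$ converges to $f$ neither in $L^1$ nor in $L^2$.
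\end{proposition}

\begin{proof}
Since $w\ge1$, there are bounded sets $A_n\subset\{|v|>n\}$ with $I_n:=\int_{A_n}|v|^4w^{-2}dv\in[n,\infty)$. Put $k_n=I_n^{-1}|v|^2w^{-2}\mathbf 1_{A_n}$. Then $\|k_n\|_w^2=1/I_n$, $\int|v|^2k_n\,dv=1$ and $\int(1+|v|)k_n\,dv\le2/n$. The function
\[
\tf_n=e^{-t/\eps}(\cM_*+k_n)+(1-e^{-t/\eps})\,\cM[\cM_*+k_n]
\]
has initial residual $k_n$ and no other residual. In both $L^1$ and $L^2$, the difference $\tf_n(\cT)-f$ tends to $(1-e^{-\cT/\eps})(\cM_{(1,0,4/3)}-\cM_*)\ne0$.
\end{proof}

\subsection{Example 2: An Oscillating Shear Flow}
A constant that is uniform in $\eps$ cannot depend on the moment bounds alone.

\begin{proposition}\label{prop:shear}
Let $w$ be a polynomial weight. There are a box $\cK$, Knudsen numbers $\eps_n\to0$, exact solutions $f_n\in\XK$ and approximations $\tf_n\in\XK$ such that $\cL_w^{\eps_n}(\tf_n)\to0$ and $\liminf_n\|(f_n-\tf_n)(\cT)\|_w>0$.
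\end{proposition}

\begin{proof}
The state $\bar U_n$ with $\rho=T=1$ and $u=(0,\sin2\pi nx_1,0)$ is a stationary Euler flow. Its range lies in the interior of a box $\cK$ independent of $n$. By Proposition~\ref{prop:euler} below, for sufficiently small $\eps_n$ there is a solution $f_n$ with datum $\cM(\bar U_n)$ and $\|U_{f_n}-\bar U_n\|_{L^\infty_{t,x}}\le1/n$. Let $\xi_n=(1/(2n\cT),0,0)$ and
\[
\tf_n(t,x,v)=f_n(t,x-t\xi_n,v-\xi_n).
\]
For large $n$ both functions are in $\XK$. By Galilean invariance $\tf_n$ has only an initial residual, and its norm is $O(1/n)$ by~\eqref{eq:maxw}. At time $\cT$ the shift is half a period, so the second components of the two momenta differ by $2\sin2\pi nx_1+O(1/n)$. Now use~\eqref{eq:mom}.
\end{proof}

\subsection{Example 3: A Thermal Boundary Layer}
An estimate that is linear in the loss needs a boundary penalty that depends on $\eps$.

\begin{proposition}\label{prop:layer}
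Let $w$ be a polynomial weight, let $f=\cM_*$, and let $\cK$ contain $U_f$ in its interior. Suppose that
\[
\|(f-\tf)(\cT)\|_w^2\le C\big(\cL_{ini}+\cL_{pde}+\lambda(\eps)\cB\big)\qquad\text{for all }\tf\in\XK,\ \eps\in(0,1].
\]
Then $\liminf_{\eps\to0}\eps^{1/2}\lambda(\eps)>0$.
\end{proposition}

\begin{proof}
Let $\Theta(t,y)=t^{-1/2}e^{-(y+1)^2/(4t)}$ for $y\ge0$, and put $\theta=\Theta(t,x_1/\sqrt\eps)+\Theta(t,(1-x_1)/\sqrt\eps)$. With primes denoting $\partial_{x_1}$, we have $\partial_t\theta=\eps\theta''$ and $\theta|_{t=0}=0$. Define
\[
a=\tfrac12(|v|^2-5),\qquad q=v_1^2(a-1)-a,\qquad k=\cM_*\big(a\theta+\eps v_1(1-a)\theta'+\eps^2q\theta''\big).
\]
The derivative $P$ of $\cM[\cdot]$ at $\cM_*$ fixes $\cM_*a$ and $\cM_*v_1$. It annihilates $\cM_*v_1a$ and $\cM_*q$, whose moments vanish. Therefore
\[
Dk+\eps^{-1}(k-Pk)=\cM_*\big(\eps^2v_1(1-a+q)\theta'''+\eps^3q\theta''''\big),
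\]
and the squared $\|\cdot\|_w$ norm of this function is $O(\eps^{3/2})$. By symmetry, only the term with $\theta'$ contributes to the boundary residual of $k$, and its contribution to $\cB$ is $O(\eps)$. The density of $k$ is $-\theta$, so $\|k(\cT)\|_w^2\ge\eps^{1/2}/C$. Apply the hypothesis to $\tf=\cM_*+\tau k$, divide by $\tau^2$ and let $\tau\to0$. This gives $\eps^{1/2}\le C(\eps^{3/2}+\lambda(\eps)\eps)$.
\end{proof}

\section{Stability Analysis of the Weighted PINN Loss}\label{sec:stability}

We begin with three lemmas. The first isolates the direct effect of the residuals. Let
\[
\cA g(t,x,v)=\frac1\eps\int_0^te^{-(t-s)/\eps}g(s,x-(t-s)v,v)\,ds,
\]
so that $h=\cA g$ solves $\eps Dh=g-h$ on $\mathbb T^3$ with $h|_{t=0}=0$.

\begin{lemma}[Splitting of the error]\label{lem:split}
Assume~\eqref{eq:W1}. Let $f$ be an exact solution and let $\tf$ be admissible. Then
\[
\tf-f=h+r,\qquad h=\cA\big(\cM[\tf]-\cM[f]\big),\qquad r=r^\circ+r^\partial,
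\]
where, with $C=C(w)$,
\begin{gather}
\sup_t\|r^\circ\|_w\le\cR,\qquad \frac1\eps\int_0^\cT\|r^\circ\|_w\,dt\le\cR,\label{eq:r1}\\
\sup_t\|r^\partial\|_w^2\le3\cB,\qquad \frac1\eps\int_0^\cT\|r^\partial\|_w\,dt\le\sqrt{\frac{3\cT\cB}{\eps}},\qquad \frac1\eps\int_0^\cT\|r^\partial\|_{L^1_2}\,dt\le C\sqrt{\cT\cL_{bc}}.\label{eq:r2}
\end{gather}
\end{lemma}

\begin{proof}
Along almost every characteristic, the periodic extension of $\tf$ is piecewise absolutely continuous. It jumps by $-\operatorname{sgn}(v_i)b_i$ at the times in $S_i=\{s\in(0,t):x_i-(t-s)v_i\in\mathbb Z\}$. Integration along characteristics gives the splitting with
\[
r^\circ=e^{-t/\eps}\Res_{ini}(x-tv,v)+\eps\cA\Res_{pde}
\]
and $r^\partial=r_1+r_2+r_3$, where
\[
r_i=-\operatorname{sgn}(v_i)\sum_{s\in S_i}e^{-(t-s)/\eps}\,b_i\big(s,\hat x_i-(t-s)\hat v_i,v\big).
\]
Translations in $x$ preserve the norm, so
\[
\|r^\circ(t)\|_w\le e^{-t/\eps}\|\Res_{ini}\|_w+\int_0^te^{-(t-s)/\eps}\|\Res_{pde}(s)\|_w\,ds.
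\]
This proves~\eqref{eq:r1}.

The points of $S_i$ have spacing $1/|v_i|$, whence
\[
\sum_{s\in S_i}e^{-(t-s)/\eps}\le\big(1-e^{-1/(\eps|v_i|)}\big)^{-1}\le1+\eps|v_i|.
\]
For $g\ge0$, integrating in $\hat x_i$ and then changing variables from $x_i$ to $s$ gives
\begin{equation}\label{eq:coarea}
\int_{\mathbb T^3}\sum_{s\in S_i}g\big(s,\hat x_i-(t-s)\hat v_i\big)\,dx=|v_i|\int_0^t\!\!\int_{\mathbb T^2}g\,d\hat x_i\,ds .
\end{equation}
These two facts and the Cauchy--Schwarz inequality for the sum yield
\[
\|r_i(t)\|_w^2\le\int_0^te^{-(t-s)/\eps}\big\|(|v_i|+\eps v_i^2)^{1/2}wb_i(s)\big\|_{L^2_{\hat x_i,v}}^2ds.
\]
Thus $\sup_t\|r^\partial\|_w^2\le3\cB$ and $\int_0^\cT\|r^\partial\|_w^2dt\le3\eps\cB$, which gives the first two bounds in~\eqref{eq:r2}. By~\eqref{eq:coarea} again, $\eps^{-1}\int_0^\cT\|r_i\|_{L^1_2}dt\le\|\jv^2v_ib_i\|_{L^1_{t,\hat x_i,v}}$. The last bound follows from~\eqref{eq:mom} and $w\ge1$.
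\end{proof}

For $a\ge0$ and $b>0$ let $\eta(a|b)=a\log(a/b)-a+b$. This function is jointly convex. Legendre duality and Taylor's formula give
\begin{equation}\label{eq:eta}
\eta(a|b)\ge a\chi-b(e^\chi-1)\quad(\chi\in\R),\qquad (a-b)^2\le2\max(a,b)\,\eta(a|b).
\end{equation}
The next lemma takes the place of the Lipschitz estimate for the collision term.

\begin{lemma}[Comparison of relative entropies]\label{lem:entropy}
Let $M,N,F,G$ be positive numbers, and put $h=G-F$ and $\psi=\log(N/M)$. Then $\Delta:=\eta(N|M)-\eta(G|F)-(N-M-h)\psi$ satisfies
\begin{align}
\Delta&\le\tfrac12\,(F/M-1)_+\,\psi^2\max(M,N),\label{eq:ent1}\\
\Delta&\le(1-M/F)_+\,\psi^2\max(M,N,F,G).\label{eq:ent2}
\end{align}
\end{lemma}

\begin{proof}
We have $\eta(N|M)=(N-M)\psi-M(e^\psi-1-\psi)$, and~\eqref{eq:eta} gives $\eta(G|F)\ge h\psi-F(e^\psi-1-\psi)$. Hence $\Delta\le(F-M)(e^\psi-1-\psi)$. Since $0\le M(e^\psi-1-\psi)\le\frac12\psi^2\max(M,N)$, we obtain~\eqref{eq:ent1}.

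If $F\le2M$, then $(F/M-1)_+\le2(1-M/F)_+$, and~\eqref{eq:ent2} follows. If $F>2M$, then $1-M/F>\frac12$, and the second inequality in~\eqref{eq:eta} gives $\Delta\le h\psi-\eta(G|F)\le\frac12\psi^2\max(F,G)$.
\end{proof}

The third lemma shows that the prefactors in Lemma~\ref{lem:entropy} are of order $\eps$ when $F$ relaxes to a Maxwellian $M$ with Lipschitz parameters. Put $\Lambda_g(t)=\|\nabla_{t,x}U_g(t)\|_{L^\infty_x}$ if $U_g$ is Lipschitz on $[0,\cT]\times\mathbb T^3$, and $\Lambda_g\equiv\infty$ otherwise.

\begin{lemma}[Lag behind the Maxwellian]\label{lem:lag}
Let $g\in\XK$ have Lipschitz moments. Put $M=\cM[g]$ and
\begin{equation}\label{eq:F}
F=e^{-t/\eps}M(0,x-tv,v)+\cA M.
\end{equation}
There are $C_0=C_0(\cK)$ and a function $Z(t,v)\in[0,1]$ such that
\begin{equation}\label{eq:lag}
(1-M/F)_+\le Z,\qquad \int_0^\cT Z\,dt\le C_0\,\eps\jv^3\int_0^\cT\Lambda_g\,dt .
\end{equation}
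If $\Lambda_g\le\Lambda$, then $|F/M-1|\le2z$ at every velocity for which $z:=C_0\eps\Lambda\jv^3\le\frac12$.
\end{lemma}

\begin{proof}
By~\eqref{eq:maxw}, $|D\log M|\le\lambda(t,v):=C_0\jv^3\Lambda_g(t)$. The positive ratio $q=F/M$ solves
\[
\eps Dq=1-q-\eps q\,D\log M,\qquad q|_{t=0}=1.
\]
Let $Q(t,v)$ solve $\eps\partial_tQ=1-Q+\eps\lambda Q$ with $Q(0,v)=1$. Comparison along characteristics gives $\max(q,1)\le Q$. Hence $Z:=1-1/Q$ dominates $(1-1/q)_+$. The equation for $Q$ reads $Z=\eps\lambda-\eps\partial_t\log Q$, and integration in time gives~\eqref{eq:lag}. If $\eps\lambda\le z\le\frac12$, then $1/(1+z)$ is a subsolution and $1/(1-z)$ is a supersolution of the equation for $q$. This proves the last claim.
\end{proof}

\subsection{Stability Uniform in the Knudsen Number}

\begin{theorem}[Uniform Stability Estimate]\label{thm:main}
Let $w$ satisfy~\eqref{eq:W1} and~\eqref{eq:W2}. Let $f\in\XK$ be an exact solution of~\eqref{eq:bgk}, let $\tf\in\XK$, and put
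\[
\Gamma=\min\Big\{\frac\cT\eps,\ \int_0^\cT\Lambda_f\,dt,\ \int_0^\cT\Lambda_{\tf}\,dt\Big\}.
\]
Then
\begin{equation}\label{eq:main}
\sup_{t\le\cT}\|(f-\tf)(t)\|_w^2\le Ce^{C\Gamma}\Big(\cR^2+\cB+\min\Big\{\frac{\cT\cB}{\eps},\ \sqrt{\cT\cL_{bc}}\Big\}\Big),
\end{equation}
where $C$ depends only on $\cK$ and $w$. In particular, $C$ is independent of $\eps$, $\cT$ and $f_0$.
\end{theorem}

\begin{proof}
We may assume that $\cR$ and $\cB$ are finite. If $\Gamma=\int_0^\cT\Lambda_g\,dt$ for some $g\in\{f,\tf\}$, let $M=\cM[g]$ and take $F$ and $Z$ from Lemma~\ref{lem:lag}. Otherwise $\Gamma=\cT/\eps$. In that case we take $M=\cM[f]$, $Z=1$, and $F=e^{-t/\eps}\cM(U_*)+\cA M$ with any fixed $U_*\in\cK$. In both cases
\begin{equation}\label{eq:gamma}
\gamma(t):=\frac1\eps\int\jv^4\mu\,Z(t,v)\,dv\qquad\text{satisfies}\qquad\int_0^\cT\gamma\,dt\le C\Gamma.
\end{equation}
Let $N$ be the other one of the Maxwellians $\cM[f]$ and $\cM[\tf]$, and put $\delta=U_N-U_M$. After changing the signs of $h$ and $r$ in Lemma~\ref{lem:split} if necessary, we have
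\[
h=\cA(N-M),\qquad \delta=U_h+U_r .
\]

Set $G=F+h$. Then $\eps DF=M-F$, $\eps DG=N-G$, and $F=G$ at $t=0$. Both $F$ and $G$ are averages of Maxwellians with moments in $\cK$, so they lie between $e^{-C\jv^2}$ and $C\mu$. Joint convexity of $\eta$ gives
\begin{equation}\label{eq:convex}
\eps D\,\eta(G|F)=\nabla\eta(G|F)\cdot(N-G,M-F)\le\eta(N|M)-\eta(G|F).
\end{equation}
Both terms on the right are bounded by $C\jv^2\mu$, which justifies the integrations below.

The function $\psi=\log(N/M)$ is a linear combination of $1,v,|v|^2$, and $N-M-h$ has the same moments as $r$. Hence
\begin{equation}\label{eq:cancel}
\int(N-M-h)\psi\,dv=\int r\psi\,dv .
\end{equation}
Moreover $|\psi|\le C\jv^2|\delta|$ by~\eqref{eq:maxw}. Put $H(t)=\iint\eta(G|F)\,dx\,dv$ and $X(t)=\|\delta(t)\|^2_{L^2_x}$. We integrate~\eqref{eq:convex} along characteristics and over $\mathbb T^3\times\R^3$. By~\eqref{eq:ent2} and~\eqref{eq:cancel},
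\begin{equation}\label{eq:H}
H(t)\le CJ+C\int_0^t\gamma X\,ds,\qquad J:=\frac1\eps\int_0^\cT\!\!\iint|\delta|\,\jv^2|r|\,dx\,dv\,dt .
\end{equation}
By~\eqref{eq:eta}, $h^2\le C\mu\,\eta(G|F)$, so $|U_h|^2\le C\int\eta(G|F)\,dv$. Together with~\eqref{eq:mom} and Lemma~\ref{lem:split}, this gives $X\le C(H+\cR^2+\cB)$ for a.e.\ $t$. The number $S=\operatorname{ess\,sup}_tX^{1/2}$ is finite because $\delta$ is bounded. Gr\"onwall's inequality and~\eqref{eq:gamma} now yield
\begin{equation}\label{eq:S}
S^2\le Ce^{C\Gamma}(\cR^2+\cB+J).
\end{equation}

By~\eqref{eq:mom} and~\eqref{eq:r1}, the contribution of $r^\circ$ to $J$ is at most $CS\cR$. For $r^\partial$ we use~\eqref{eq:r2} with either $\|\delta\|_{L^2_x}\le S$ or $|\delta|\le C$. Thus
\[
J\le CS\cR+C\min\big\{S\sqrt{\cT\cB/\eps},\ \sqrt{\cT\cL_{bc}}\big\}.
\]
Inserting this in~\eqref{eq:S} and using Young's inequality, we find that $S^2$ is bounded by the right-hand side of~\eqref{eq:main}. Finally,~\eqref{eq:maxw} and~\eqref{eq:W2} give
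\[
\|h(t)\|_w\le\operatorname*{ess\,sup}_{s}\|(N-M)(s)\|_w\le CS,
\]
while $\|r(t)\|_w^2\le C(\cR^2+\cB)$. This proves~\eqref{eq:main}.
\end{proof}

\begin{Remark}[Comparison with~\cite{KSCL}]\label{rem:compare}
Suppose that $\sup_{t,x}\|\tf\|_{L^2_v}\le C_\infty$, as is assumed there. Then $\|b_i\|_{L^2}\le2C_\infty\sqrt\cT$, and the Cauchy--Schwarz inequality gives $\cB\le2C_\infty\sqrt{3\cT\cL_{bc}}+\cL_{bc}$. For $\cL_{bc}\le1$, Theorem~\ref{thm:main} therefore implies~\eqref{eq:KSCL} with $C_*=C(\cK,w,\cT,C_\infty)\,e^{C\Gamma}$. The first entry in the definition of $\Gamma$ recovers the earlier constant. The third entry involves only the trained network, and it is finite when the moments of the network are smooth and periodic.
\end{Remark}

\subsection{Stability without Moment Bounds on the Approximate Solution}

If $U_{\tf}$ leaves every box, then $G$ has no Gaussian majorant and the coefficients of $\psi$ are unbounded. We modify the entropy at large velocities to handle the first difficulty, and we use $\tf\ge0$ to handle the second.

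\begin{theorem}[Stability without Moment Bounds]\label{thm:free}
Let $w$ satisfy~\eqref{eq:W1}. Let $f\in\XK$ be an exact solution with $\Lambda_f\le\Lambda$. Suppose that $f_0^*(v)=\operatorname{ess\,sup}_x|f_0(x,v)|$ satisfies $\|\jv^2f_0^*\|_{L^1_v}+\|f_0^*\|_{L^2_v}\le A$. Let $\tf\ge0$ be admissible with $\cL^\eps_w\le1$, and put $\kappa=3+\|\tf\|_{L^\infty}\in[3,\infty]$. Then
\begin{equation}\label{eq:free}
\sup_{t\le\cT}\|(f-\tf)(t)\|_{L^1_2}\le C\exp\Big(C\min\Big\{\frac1\eps,\ \sqrt{\log\frac\kappa\eps}\Big\}\Big)\sqrt{\cL^\eps_w},
\end{equation}
where $C=C(\cK,w,\cT,\Lambda,A)$. The bound with $e^{C/\eps}$ holds for every admissible $\tf$, without the hypotheses involving $\Lambda$ and $A$.
\end{theorem}

\begin{proof}
Put $M=\cM[f]$, $N=\cM[\tf]$, $\delta=U_{\tf}-U_f$ and $\ell=\sqrt{\cL_w^\eps}$. Throughout the proof, $T=T(t,x)$ is the temperature of $f$. Let $h$ and $r$ be as in Lemma~\ref{lem:split}, so that
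\begin{equation}\label{eq:rl}
\sup_t\|r\|_w+\frac1\eps\int_0^\cT\|r\|_w\,dt\le C\ell .
\end{equation}
Fix a box $\cK'$ and $\delta_0\in(0,1]$ such that $\cK'$ contains the closed $\delta_0$-neighborhood of $\cK$. We use~\eqref{eq:maxw}, and the corresponding $c$ and $\mu$, for the box $\cK'$.

\smallskip
\emph{Step 1: the bound at fixed Knudsen number.}
We have $\int\jv^2|N-M|\,dv\le C|\delta|$. For $|\delta|\le\delta_0$ this follows from~\eqref{eq:maxw}. For $|\delta|>\delta_0$ the integral is at most $2|U_{\tf}|+2|U_f|\le C|\delta|$. Consequently
\[
\|(\tf-f)(t)\|_{L^1_2}\le C\ell+\frac C\eps\int_0^t\|(\tf-f)(s)\|_{L^1_2}\,ds,
\]
and Gr\"onwall's inequality gives the bound $Ce^{C/\eps}\ell$. It remains to treat the case $\kappa<\infty$ and $\eps\le\eps_0$, where $\eps_0=\eps_0(\cK,\Lambda)$ is small.

\smallskip
\emph{Step 2: the functional.}
Let $F$ be given by~\eqref{eq:F} and let $G=F+h$. As before, $\eps DG=N-G$, so $G>0$ and~\eqref{eq:convex} holds. By Chebyshev's inequality, half of the mass of $\tf(t,x,\cdot)$ lies in a ball of radius $(6T_{\tf})^{1/2}$. This gives the well-known bound $\rho_{\tf}\le C\kappa T_{\tf}^{3/2}$ (see~\cite{PP}), and hence $N\le C\kappa$. Therefore $-C\mu\le h\le C\kappa$. Define
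\[
L=\sqrt{\log(\kappa/\eps)},\qquad R=\sqrt{(4/c)\log(1/\eps)}\le CL,\qquad B=\{|v|\le R\},\qquad \nu(v)=e^{-cR|v|/2}.
\]
On $B^c$ we have $\mu^{1/2}\le\nu\le\eps^2$. For small $\eps_0$ we have $R\ge1$, and these inequalities together with Lemma~\ref{lem:lag} give
\begin{equation}\label{eq:bt}
|F/M-1|\le C\eps\jv^3\ \text{ on }B,\qquad \max(M,F,-h)\le\nu\ \text{ on }B^c,\qquad \int_{B^c}\jv^2\nu\,dv\le C\eps .
\end{equation}
The last bound uses $\nu\le\eps\nu^{1/2}\le\eps e^{-c|v|/4}$.

On $B^c$ let $p=T\log(\nu/M)$. For small $\eps_0$,
\begin{equation}\label{eq:p}
|v|^2/C\le p\le C|v|^2,\qquad |Dp|\le CR|v|^2 .
\end{equation}
The first two bounds follow from $\mu^{1/2}\le\nu\le1$ and~\eqref{eq:maxw}. For the third, $T\log M+|v|^2/2$ is affine in $v$ with Lipschitz coefficients, so $|D(T\log M)|\le C\jv^2$. Also $|D(T\log\nu)|\le CR|v|^2$. Thus the factor $T$ removes the term that is cubic in $v$.

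For $v\in B^c$ and $z\ge-\nu$ put
\[
\Psi(z)=p\,j(z)+T\,\eta\big(\max(z,\nu)\,|\,\nu\big),\qquad
j(z)=\begin{cases}z^2/(2\nu),&z\le\nu,\\ z-\nu/2,&z\ge\nu.\end{cases}
\]
The function $\Psi$ is nonnegative, convex and $C^1$ in $z$, with
\[
\Psi'(z)=pz/\nu\quad(|z|\le\nu),\qquad \Psi'(z)=T\log(z/M)\quad(z\ge\nu).
\]
Our functional is
\[
\cE(t,x)=\int_BT\,\eta(G|F)\,dv+\int_{B^c}\Psi(h)\,dv,\qquad E(t)=\int_{\mathbb T^3}\cE\,dx .
\]
It vanishes at $t=0$. For fixed $\eps$ and $\kappa$, the entropies $\eta(G|F)$ and $\eta(N|M)$ are bounded on $B$, and $|\Psi'(h)|\le C_\kappa|v|^2$ on $B^c$. Since $N\in L^1_tL^1_2$, we have $h\in L^\infty_tL^1_2$. Hence $E$ is bounded and the integrals below are finite.

\smallskip
\emph{Step 3: coercivity.}
Let $0<s\le s_0:=\min(1,c/2)$. On $B$, the choice $\chi=s\jv^2\operatorname{sgn}h$ in~\eqref{eq:eta} gives
\[
s\jv^2|h|\le\eta(G|F)+\tfrac12s^2\jv^4e^{s\jv^2}F.
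\]
On $B^c$ we have $s|h|\le2j(h)+s^2\nu$. Using $F\le C\mu$,~\eqref{eq:bt} and~\eqref{eq:p}, we obtain $s\int\jv^2|h|\,dv\le C(\cE+s^2)$. Optimizing over $s\in(0,s_0]$ gives
\begin{equation}\label{eq:coer}
\int\jv^2|h|\,dv\le C\big(\cE+\sqrt\cE\big).
\end{equation}
Put $a(t,x)=\|wr\|_{L^2_v}$ and $m=\min(|\delta|,|\delta|^2)$. Since $\delta=U_h+U_r$, we have $|\delta|\le C(\cE+\sqrt\cE+a)$. Treating the cases $\cE\le1$ and $\cE>1$ separately, we get
\begin{equation}\label{eq:m}
m\le C(\cE+a^2).
\end{equation}

\smallskip
\emph{Step 4: transport.}
On $B$ we have $|DT|\le CLT$. On $B^c$ we claim that $|v|\,\eta(z|\nu)\le CL\Psi(z)$ for $\nu\le z\le C\kappa$. This is clear if $|v|\le L$. If $|v|>L$, then $\log(z/\nu)\le CL^2+CR|v|\le CL|v|$, so
\[
|v|\,\eta(z|\nu)\le|v|\,z\log(z/\nu)\le CL|v|^2j(z)\le CL\Psi(z).
\]
By this claim and~\eqref{eq:p}, the terms of $D[\Psi(h)]$ in which $D$ falls on $p$ or $T$ are bounded by $CL\Psi(h)$. Using~\eqref{eq:convex} on $B$ and $\eps Dh=N-M-h$ on $B^c$, we find
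\begin{equation}\label{eq:E}
E(t)\le CL\int_0^tE\,ds+\frac1\eps\int_0^t\!\!\int\cP\,dx\,ds,
\end{equation}
where
\[
\cP=\int_BT\big[\eta(N|M)-\eta(G|F)\big]dv+\int_{B^c}\Psi'(h)(N-M-h)\,dv.
\]
In the next two steps we prove that, for a.e.\ $(t,x)$,
\begin{equation}\label{eq:P}
\cP\le C\big(\eps R+e^{-t/(2\eps)}\big)m+CR^2a\sqrt m .
\end{equation}

\smallskip
\emph{Step 5: points where $|\delta|\le\delta_0$.}
Here $m=|\delta|^2$, and $\psi=\log(N/M)$ satisfies $|\psi|\le C\jv^2|\delta|$. By~\eqref{eq:ent1} and~\eqref{eq:bt}, the integral over $B$ in $\cP$ is at most $T\int_B(N-M-h)\psi\,dv+C\eps|\delta|^2$.

On $B^c$ put $z_*=\nu T\psi/p$. By~\eqref{eq:p} and~\eqref{eq:maxw}, $|z_*|+|N-M|\le C|\delta|\nu$. We decrease $\delta_0$, independently of $\eps$, so that this is at most $\nu$. Then $\Psi'(z_*)=T\psi$. Since $\Psi'$ is increasing, the product $(\Psi'(h)-T\psi)(N-M-h)$ is positive only when $h$ lies between $z_*$ and $N-M$. In that case it equals
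\[
\frac p\nu(h-z_*)(N-M-h)\le Cp\nu|\delta|^2 .
\]
Adding the two regions and using~\eqref{eq:bt} and~\eqref{eq:cancel}, we obtain
\[
\cP\le T\int r\psi\,dv+C\eps|\delta|^2\le Ca|\delta|+C\eps|\delta|^2,
\]
which implies~\eqref{eq:P}.

\smallskip
\emph{Step 6: points where $|\delta|>\delta_0$.}
Here $m\ge\delta_0|\delta|$, so
\begin{equation}\label{eq:bad}
1+\int\jv^2N\,dv\le Cm .
\end{equation}
Let $\sigma=\max(\eps,e^{-t/\eps})$. Define $N^+=\max(N,\sigma M)$ on $B$ and $N^+=\max(N,\nu)$ on $B^c$, and put $\chi=\log(N^+/M)$. By~\eqref{eq:bt}, $\int(N^+-N)\,dv\le C\sigma$.

On $B$ we have $\eta(N|M)\le N\chi-N+M$. Applying~\eqref{eq:eta} to $\eta(G|F)$ with this $\chi$ gives
\[
\eta(N|M)-\eta(G|F)\le(N-G)\chi+(N^+-N)+(F/M-1)(N^+-M).
\]
By~\eqref{eq:bt}, the last term is at most $C\eps R\jv^2(N+M)$.

On $B^c$ we have $T\chi=\Psi'(N^+)$. The product $(\Psi'(h)-\Psi'(N^+))(N-h)$ is positive only if $N<h<N^+=\nu$, and then it is at most $p\nu$. Also $-M\Psi'(h)\le p\nu$, because $M\le\nu$ and $h\ge-\nu$. Therefore
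\[
\Psi'(h)(N-M-h)\le T\chi(N-G)+T\chi F+2p\nu\le T\chi(N-G)+C|v|^2\nu+C\eps N.
\]
In the last inequality we used $F\le\nu\le\eps$ and $\chi\le C|v|^2+\log_+N$. Adding the two regions and using~\eqref{eq:bad}, we get
\begin{equation}\label{eq:Pbad}
\cP\le T\int(N-G)\chi\,dv+C(\sigma+\eps R)\,m .
\end{equation}

By Duhamel's formula, $f=F+r_0$ with $r_0=e^{-t/\eps}(f_0-M|_{t=0})(x-tv,v)$. Hence
\[
N-G=(N-\tf)+r+r_0 .
\]
If $U_{\tf}=0$, then $N-\tf=0$. Otherwise $\psi=\log(N/M)$ is a linear combination of $1,v,|v|^2$, so $\int(N-\tf)\psi\,dv=0$. Since $\chi\ge\psi$ and $\tf\ge0$,
\[
\int(N-\tf)\chi\,dv=\int(N-\tf)(\chi-\psi)\,dv\le\int N\log\frac{N^+}{N}\,dv\le\int(N^+-N)\,dv\le C\sigma .
\]
For the other two terms, note that $\log\sigma\le\chi\le C\jv^2+\log_+N$ and $\log_+N\le\sqrt N$. By~\eqref{eq:bad}, every function $g(v)$ satisfies
\[
\int|g\chi|\,dv\le\Big(C+\log\frac1\sigma\Big)\int\jv^2|g|\,dv+C\sqrt m\,\|g\|_{L^2_v}.
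\]
We have $\log(1/\sigma)\le\min(CR^2,t/\eps)$ and $m\ge\delta_0^2$. Hence the right-hand side is at most $CR^2a\sqrt m$ for $g=r$. For $g=r_0$, the hypothesis on $f_0^*$ bounds it by $C(1+t/\eps)e^{-t/\eps}m\le Ce^{-t/(2\eps)}m$. Inserting these three bounds in~\eqref{eq:Pbad} proves~\eqref{eq:P}.

\smallskip
\emph{Step 7: conclusion.}
Put $Y=E+\ell^2$ and $S=\sup_tY^{1/2}<\infty$. By~\eqref{eq:m} and~\eqref{eq:rl}, $\int m\,dx\le CY$. Thus~\eqref{eq:E},~\eqref{eq:P} and~\eqref{eq:rl} give
\[
Y(t)\le\ell^2+CR^2\ell S+C\int_0^t\big(L+\eps^{-1}e^{-s/(2\eps)}\big)Y(s)\,ds .
\]
Gr\"onwall's inequality yields $S^2\le Ce^{CL}(\ell^2+R^2\ell S)$. Since $R\le CL$, it follows that $S\le Ce^{CL}\ell$ with a larger $C$. By~\eqref{eq:coer} and~\eqref{eq:rl},
\[
\|(f-\tf)(t)\|_{L^1_2}\le C(S+S^2+\ell).
\]
As $\ell\le1$, this proves~\eqref{eq:free}.
\end{proof}

\begin{Remark}[On the weight]
By Step 1 and Proposition~\ref{prop:weight}, condition~\eqref{eq:W1} is necessary and sufficient for the following property at fixed $\eps$: for every exact solution with moments in a box, admissible approximations with $\cL^\eps_w\to0$ converge to it in $L^1_2$.
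\end{Remark}

\subsection{Smooth Flows}

We now verify the hypotheses on the exact solution from assumptions on the data. Results of this type are classical for the Boltzmann equation and for hyperbolic relaxation systems~\cite{Caflisch,Yong}. We deduce the version that we need from Theorem~\ref{thm:main}. The datum need not be close to a local Maxwellian.

\begin{proposition}\label{prop:euler}
Suppose that $\jv^6\partial_x^\alpha f_0\in L^2(\mathbb T^3\times\R^3)$ for all $\alpha$. Let $\bar U$ be a smooth solution on $[0,\cT]\times\mathbb T^3$ of the compressible Euler equations
\[
\int(1,v,|v|^2)\,D\cM(\bar U)\,dv=0,\qquad \bar U|_{t=0}=U_{f_0},
\]
with values in the interior of a box $\cK$. Then there are $\eps_1,\Lambda>0$ such that, for $\eps\le\eps_1$, problem~\eqref{eq:bgk} has a solution $f\in\XK$ with $\Lambda_f\le\Lambda$. Moreover, $U_f\to\bar U$ uniformly as $\eps\to0$.
\end{proposition}

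\begin{proof}
In this proof $w=\jv^5$ and $\cH^s=H^s(\mathbb T^3;L^2(w^2dv))$. Free transport is a group of isometries of $\cH^s$. For integers $s\ge2$, the standard composition estimates show that $\cM[\cdot]$ is locally Lipschitz on the open subset of $\cH^s$ where $U_g$ takes values in $\mathcal O$. They also give $\|\cM[g]\|_{\cH^s}\le C_s(1+\|g\|_{\cH^s})$ when $U_g$ takes values in $\cK$. Picard iteration therefore yields a solution that is continuous in every $\cH^s$ and can be continued as long as $U:=U_f$ stays in $\cK$.

Put $V=\nabla_{t,x}U$. The conservation laws express $\partial_tU$ through first $x$-derivatives of moments of order at most three, and $\jv^3/w\in L^2_v$. With Sobolev embedding, this gives
\begin{equation}\label{eq:V}
\|V\|_{H^2_x}\le C\|f\|_{\cH^3},\qquad\|V\|_{L^\infty_x}\le C_1\|f\|_{\cH^{11/4}} .
\end{equation}
Let $\bar M=\cM(\bar U)$ and $g=\bar M+e^{-t/\eps}(f_0-\bar M|_{t=0})$. Then $U_g=\bar U$, and $\|g(t)\|_{\cH^3}\le C_2$ uniformly in $t$ and $\eps$. Set $\Lambda=C_1(C_2+2)$. Consider an interval $[0,t_*]\subset[0,\cT]$ on which $U\in\cK$ and $|V|\le\Lambda$. The constants below do not depend on $\eps$ or $t_*$.

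The function $g-\eps D\bar M$ has moments $\bar U$. Its initial residual is $-\eps D\bar M|_{t=0}$, and its PDE residual is
\[
e^{-t/\eps}\,v\cdot\nabla_x(f_0-\bar M|_{t=0})-\eps D^2\bar M .
\]
Thus $\cR\le C\eps$, and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:low}
\|(f-g)(t)\|_{\cH^0}\le C\eps .
\end{equation}

Next let $|\alpha|=3$, and write $\partial_x^\alpha\cM(U)=\cM'(U)\partial_x^\alpha U+Q$. The remainder $Q$ is a sum of terms of the form $\cM''(U)(\partial U,\partial^2U)$ and $\cM'''(U)(\partial U,\partial U,\partial U)$. The moments of $\cM(U)$ are linear in $U$, so $U_Q=0$. Hence $k=\partial_x^\alpha f-Q$ satisfies $U_k=\partial_x^\alpha U$ and
\[
Dk=\frac1\eps\big(\cM'(U)U_k-k\big)-DQ .
\]
For small $\tau$, the function $f+\tau k$ has moments in a fixed larger box. Its initial residual is $\tau k(0)$, and at fixed $\eps$ its PDE residual is $-\tau DQ+O(\tau^2)$. We apply Theorem~\ref{thm:main} on $[0,t]$ with $\Gamma\le\Lambda\cT$ and let $\tau\to0$. This gives
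\[
\|k(t)\|_w\le C\Big(\|k(0)\|_w+\int_0^t\|DQ\|_w\,ds\Big).
\]
Since $|V|\le\Lambda$, we have
\[
|Q|\le C\mu\,(1+|\nabla_x^2U|),\qquad |DQ|\le C\mu\,\big(1+|\nabla_xV|^2+|\nabla_x^2V|\big).
\]
We combine these bounds with~\eqref{eq:V},~\eqref{eq:low} and the interpolation inequalities
\[
\|\nabla_x^2U\|_{L^2}^2\le C\|\nabla_xU\|_{L^2}\|\nabla_x^3U\|_{L^2},\qquad \|\nabla_xV\|_{L^4}^2\le C\|V\|_{L^\infty}\|V\|_{H^2}.
\]
The result is
\[
\|f(t)\|_{\cH^3}\le C\Big(1+\|f(t)\|_{\cH^3}^{1/2}+\int_0^t\|f\|_{\cH^3}\,ds\Big),
\]
so $\|f\|_{\cH^3}\le C$ by the Young and Gr\"onwall inequalities.

Interpolation with~\eqref{eq:low} now gives $\|f-g\|_{\cH^{11/4}}\le C\eps^{1/12}$, and in particular $|U-\bar U|\le C\eps^{1/12}$. For small $\eps$, the moments therefore stay in the interior of $\cK$ on $[0,t_*]$, and $|V|\le C_1(C_2+1)<\Lambda$ by~\eqref{eq:V}. These strict conditions hold at $t=0$, where $f=g$. By continuity we may take $t_*=\cT$.
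\end{proof}

\begin{corollary}[Convergence in the Fluid Regime]\label{cor:uniform}
Let $f_0$, $\cT$, $\cK$ and $f$ be as in Proposition~\ref{prop:euler}, and let $w$ satisfy~\eqref{eq:W1}. The following estimates hold with constants independent of $\eps\in(0,\eps_1]$.
\begin{enumerate}
\item If $w$ also satisfies~\eqref{eq:W2}, then every $\tf\in\XK$ satisfies
\[
\sup_{t\le\cT}\Big(\|(f-\tf)(t)\|_w+\|(U_f-U_{\tf})(t)\|_{L^2_x}\Big)\le C\sqrt{\cL_w^\eps}.
\]
Moreover,~\eqref{eq:KSCL} holds for these $\tf$ whenever $\sup_{t,x}\|\tf\|_{L^2_v}\le C_\infty$ and $\cL_{bc}\le1$.
\item For all $n,\zeta>0$, every admissible $\tf$ with $0\le\tf\le\eps^{-n}$ and $\cL^\eps_w\le1$ satisfies
\[
\sup_{t\le\cT}\Big(\|(f-\tf)(t)\|_{L^1_2}+\|(U_f-U_{\tf})(t)\|_{L^1_x}\Big)\le C_{n,\zeta}\,\eps^{-\zeta}\sqrt{\cL_w^\eps}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:euler} gives $\Gamma\le\Lambda\cT$, so (1) follows from Theorem~\ref{thm:main}, Remark~\ref{rem:compare} and~\eqref{eq:mom}. By Sobolev embedding in $x$, we have $\jv^6f_0^*\in L^2_v$. Hence Theorem~\ref{thm:free} applies, and (2) follows from $\exp\big(C\sqrt{\log(4\eps^{-n-1})}\big)\le C_{n,\zeta}\,\eps^{-\zeta}$.
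\end{proof}

\section{Conclusion}

For flows with Lipschitz macroscopic fields, the weighted loss of~\cite{KSCL} controls the error uniformly in the Knudsen number. With the boundary term in~\eqref{eq:loss}, the squared error is linear in the loss. For bounded nonnegative approximations, the moment bounds can be dropped at the price of a weighted $L^1$ error norm and a factor $\eps^{-o(1)}$.

Several questions remain. We do not know whether the factor $\eps^{-o(1)}$ in Theorem~\ref{thm:free} can be removed. The smallest boundary penalty that gives a linear estimate lies between $\eps^{-1/2}$ and $\eps^{-1}$, and we have not determined it. Our bounds are not uniform after shocks form. Finally, as in~\cite{KSCL}, they concern the continuous loss and do not address quadrature or optimization errors.

\end{document}
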